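\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\loss}{\mathcal{L}_y}
\newcommand{\Jg}{\mathcal{J}_g}
\newcommand{\JF}{\mathcal{J}_F}
\newcommand{\eps}{\varepsilon}
\newcommand{\xp}{\bar x_{\Sigma'}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\Argmin}{Argmin}

\title{A Short Proof of the Recovery Guarantees of\\
Unsupervised Neural Networks for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

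\begin{document}
\maketitle

\begin{abstract}
Buskulic, Fadili and Qu\'eau proved that a suitably initialized network,
trained by gradient flow on an inverse problem with a Kurdyka--{\L}ojasiewicz
loss, converges at an explicit rate and obeys error bounds in the observation
and signal spaces. We give a self-contained proof of about one page. We solve
the flow inside an open set on which the gradient inequality is known to hold,
and then examine only the endpoint of the trajectory. This gives one lemma,
which we apply to the training objective and then to the loss itself. No
bootstrap on the Jacobian and no error bound theorem are needed, and the
convexity assumption on the loss disappears. We also correct two constants in
the original statement, and show by an example that it fails without these
corrections.
\end{abstract}

\section{Introduction}

\subsection{Problem Statement}
Let $\bar x\in\R^n$ be an unknown signal, observed through a forward operator
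$F:\R^n\to\R^m$ with noise $\eps$:
\[
y=\bar y+\eps,\qquad \bar y=F(\bar x).
\]
The Deep Inverse Prior (DIP) method estimates $\bar x$ by the output
$g(u,\theta)$ of a network whose input $u$ is frozen. Given a loss
$\loss:\R^m\to\R_+$, the parameters $\theta\in\R^p$ follow the gradient flow
\begin{equation}\label{eq:flow}
\dot\theta(t)=-\nabla E(\theta(t)),\quad \theta(0)=\theta_0,
\qquad\text{where } E(\theta)=\loss\bigl(F(g(u,\theta))\bigr).
\end{equation}
The main theorem of Buskulic, Fadili and Qu\'eau \cite[Section~3.3]{BFQ} gives a
condition on $\theta_0$ under which this flow converges to a zero of $E$. It
also provides rates, an early stopping time, and a bound on the distance from
the output to $\bar x$. The purpose of this note is to prove that theorem by a
shorter argument.

\subsection{Contributions}
The proof in \cite{BFQ} has to resolve a circularity. The Jacobian of the
network is controlled while $\theta(t)$ is near $\theta_0$, and $\theta(t)$ is
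near $\theta_0$ while the Jacobian is controlled. Three lemmas, ending with a
three-part bootstrap, settle this. Global existence is treated separately. The
recovery bounds then use an external theorem on convex functions.

We make two changes.
\begin{itemize}
\item We pose \eqref{eq:flow} on an open ball from which the zeros of $E$ have
been removed. The gradient inequality then holds for the whole life of the
solution, so the solution has finite length and hence an endpoint. That
endpoint is an interior point or an equilibrium, and a maximal solution can end
at neither in finite time. This one observation gives global existence,
confinement to the ball and positivity of the loss together.
\item The resulting lemma, applied to $\loss$ in place of $E$, is the error
bound that recovery requires. Nothing has to be imported.
\end{itemize}
Beyond calculus we use only the Cauchy--Lipschitz theorem. The proof also gives
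slightly more than \cite{BFQ}: the loss need not be convex in any of the claims,
and the initialization condition need not be strict. Two constants printed in
\cite{BFQ} cannot hold in general. Section~\ref{sec:constants} compares the two
statements exactly.

\subsection{Relation to Prior Work}

\paragraph{Deep Inverse Prior.}
The method is due to Ulyanov, Vedaldi and Lempitsky \cite{UVL}. The guarantees
of \cite{BFQ} were later adapted to gradient descent \cite{BFQgd}, with the same
bootstrap and the same convexity assumption, and to inertial dynamics
\cite{BFQin}. We keep from \cite{BFQ} the perturbation bound on the Jacobian and
the splitting of the signal error into three terms.

\paragraph{Gradient Inequalities Around the Initialization.}
Bounding the length of a gradient curve by a gradient inequality, and trapping
the curve by its length, are ideas of {\L}ojasiewicz \cite{Loj}; see also
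\cite{Kur,AMA}. Exponential rates under gradient domination go back to Polyak
\cite{Pol}, and criteria on a ball around the starting point are given in
\cite{OS,Cha}. The result closest to our Lemma~\ref{lem:flow} is that of Dello
Schiavo, Maas and Pedrotti \cite[Theorem~1.4]{DMP}, which contains the same
estimates for a given curve of maximal slope in a metric space. Their proof
uses a lemma on stationary curves, the exit time from the ball and the hitting
time of the zero set, with a case distinction for each of these times. In our
narrower, smooth setting the endpoint argument replaces these steps and also
produces the global solution. The two differential inequalities
\eqref{eq:two} appear in both \cite{DMP} and \cite{BFQ}. Our contribution is the
shorter route from them to the full theorem.

\paragraph{Error Bounds.}
The theorem invoked in \cite{BFQ} is due to Bolte, Nguyen, Peypouquet and Suter
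\cite[Corollary~6(i)]{BNPS}. It is stated for convex functions and concave
desingularizing functions, and its proof runs the subgradient flow of the
function. We borrow this use of a flow, which is known not to depend on
convexity \cite{BDLM}. In particular, Rebjock and Boumal \cite[Appendix~A]{RB}
derive growth near minimizers from the {\L}ojasiewicz inequality by combining
the length estimate, trapping and continuation of solutions. That argument is
the closest to ours in technique.

\paragraph{Paper organization.}
Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:main} states and
discusses the theorem, and ends with its proof in Section~\ref{sec:proofs}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{General Notations}
Vectors carry the Euclidean norm and matrices the spectral norm. The closed ball
of center $z$ and radius $r$ is $\Ball(z,r)$, and $\Lip_S$ is the Lipschitz
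constant on a set $S$. We abbreviate $g(u,\theta)$ to $g(\theta)$, write $\Jg$
and $\JF$ for the Jacobians of $g$ and $F$, and let $\Sigma_\Theta=g(\Theta)$
for $\Theta\subset\R^p$. We also set
\[
x(t)=g(\theta(t)),\quad y(t)=F(x(t)),\quad \ell_0=\loss(y(0)),\quad
\sigma_0=\min_{\norm{w}=1}\norm{\Jg(\theta_0)^\top w}.
\]

\subsection{Multilayer Neural Networks}
\begin{definition}\label{def:nn}
A network with $L$ layers, entrywise activation $\phi$ and parameters
$\theta=(W^{(l)},b^{(l)})_{1\le l\le L}$ is the map
$g(\theta)=W^{(L)}g^{(L-1)}+b^{(L)}$, where $g^{(0)}=u$ and
$g^{(l)}=\phi(W^{(l)}g^{(l-1)}+b^{(l)})$ for $1\le l<L$.
\end{definition}
Clearly $g(0)=0$. The derivative of $g$ with respect to $b^{(L)}$ is the
identity, so $\Jg$ has full row rank. Hence $\sigma_0$ is the smallest nonzero
singular value of $\Jg(\theta_0)$, which is the quantity
$\sigma_{\min}(\Jg(0))$ of \cite{BFQ}.

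\subsection{KL Functions}
Let $r_0>0$, and let $\psi\in C^0([0,r_0[)\cap C^1(]0,r_0[)$ be strictly
increasing with $\psi(0)=0$.
\begin{definition}
A $C^1$ function $f$ with $\min f=0$ satisfies the Kurdyka--{\L}ojasiewicz
inequality, written $f\in\mathrm{KL}_\psi(r_0)$, if
$\psi'(f(z))\norm{\nabla f(z)}\ge1$ whenever $0<f(z)<r_0$.
\end{definition}
We fix any primitive $\Psi$ of $-\psi'^2$ on $]0,r_0[$. It is continuous and
strictly decreasing, since $\psi'$ does not vanish identically on any interval.

\section{Recovery Guarantees}\label{sec:main}

\subsection{Main Assumptions}
The standing assumptions are those of \cite{BFQ}, in the same order.
\begin{enumerate}[label=\textbf{A-\arabic*.},ref=A-\arabic*,leftmargin=3.2em]
\item\label{a:smooth} $\loss$ is $C^1$ and its gradient is Lipschitz on bounded
sets.
\item\label{a:kl} $\loss\in\mathrm{KL}_\psi(r_0)$ with $r_0>\ell_0$.
\item\label{a:min} $\min\loss=0$.
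\item\label{a:range} For a large enough set $\Theta\subset\R^p$, one has
$\nabla\loss(F(x))\in\ran\JF(x)$ for all $x\in\Sigma_\Theta$, and
\[
\sigma_F:=\inf\bigl\{\norm{\JF(x)^\top z} :
x\in\Sigma_\Theta,\ z\in\ran\JF(x),\ \norm z=1\bigr\}>0 .
\]
\item\label{a:phi} $\phi$ is $C^1$, and $\phi'$ is bounded and Lipschitz.
\item\label{a:F} $F$ is $C^1$ and $\JF$ is Lipschitz on bounded sets.
\end{enumerate}
In \cite{BFQ}, ``large enough'' means that $\Theta$ covers the ball in which the
trajectory is shown to lie. We need $\Theta$ to contain only the open ball of
center $\theta_0$ and radius $R'$, with $R'$ as in \eqref{eq:constants}.

We assume $\ell_0>0$ throughout. Otherwise the flow is stationary, and the
estimates below hold with $\Psi^{-1}(\gamma(t))$ read as $0$.

\subsection{Well-posedness}
The class of $C^1$ maps with locally Lipschitz derivative is stable under
composition. So $\nabla E$ is locally Lipschitz by \ref{a:smooth}, \ref{a:phi}
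and \ref{a:F}.

Let $X$ be any locally Lipschitz vector field on $\R^q$. The Cauchy--Lipschitz
theorem \cite[Chapter~II]{Har} says that $\dot z=X(z)$ has a local solution
through every point, and that two solutions which agree at one time agree on
their common interval. Given an open set $U$ and $z_0\in U$, there is therefore
a maximal solution $z:[0,T[\,\to U$ with $z(0)=z_0$. It has the standard
property that
\begin{equation}\label{eq:CL}
\text{if $T<+\infty$ and $z_*=\lim_{t\uparrow T}z(t)$ exists, then }
z_*\notin U\text{ and }X(z_*)\ne0 .
\end{equation}
Indeed, the local solution through $z_*$ prolongs $z$ past $T$, so $z_*\notin U$
by maximality. If $X(z_*)=0$, uniqueness would give $z_*=z_0\in U$.

\subsection{Main Results}

\begin{theorem}\label{thm:main}
Assume \ref{a:smooth} to \ref{a:F} and $\sigma_0>0$. Set
\begin{equation}\label{eq:constants}
c=\frac{\sigma_F\sigma_0}{2},\qquad R'=\frac{\psi(\ell_0)}{c},\qquad
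\gamma(t)=c^2t+\Psi(\ell_0),
\end{equation}
and suppose that
\begin{equation}\label{eq:init}
R'\le R\quad\text{for some $R$ such that}\quad
R\,\Lip_{\Ball(\theta_0,R)}(\Jg)\le\sigma_0/2 .
\end{equation}
Then \eqref{eq:flow} has a unique solution on $[0,+\infty[$, and this solution
stays in $\Ball(\theta_0,R')$. The function $e(t)=\psi(\Psi^{-1}(\gamma(t)))$ is
well defined and tends to $0$, and the following hold for all $t\ge0$.
\begin{enumerate}[label=(\roman*)]
\item The loss tends to $0$ and $\theta(t)$ tends to a global minimizer
$\theta_\infty$ of $E$, with
\begin{equation}\label{eq:rates}
\loss(y(t))\le\Psi^{-1}(\gamma(t)),\qquad
\norm{\theta(t)-\theta_\infty}\le e(t)/c .
\end{equation}
\item If $\Argmin\loss=\{y\}$, then $\norm{y(t)-y}\le e(t)$, so $y(t)\to y$.
Moreover,
\begin{equation}\label{eq:stop}
\norm{y(t)-\bar y}\le2\norm\eps\quad\text{for}\quad
t\ge\frac{\Psi(\psi^{-1}(\norm\eps))-\Psi(\ell_0)}{c^2},
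\end{equation}
provided this threshold is defined, that is, $\norm\eps\in\psi(]0,r_0[)$.
\item Let $\Sigma'=\Sigma_{\Ball(0,R'+\norm{\theta_0})}$, let $\xp$ be a point of
this compact set nearest to $\bar x$, and let
$L_F=\max_{x\in\Ball(0,2\norm{\bar x})}\norm{\JF(x)}$. If $\Argmin\loss=\{y\}$
and
\[
\mu:=\inf_{x\in\Sigma'\setminus\{\xp\}}
\frac{\norm{F(x)-F(\xp)}}{\norm{x-\xp}}>0,
\]
then
\begin{equation}\label{eq:signal}
\norm{x(t)-\bar x}\le\frac{e(t)}{\mu}
+\Bigl(1+\frac{L_F}{\mu}\Bigr)\dist(\bar x,\Sigma')+\frac{\norm\eps}{\mu}.
\end{equation}
\end{enumerate}
\end{theorem}

The proof is given in Section~\ref{sec:proofs} and does not depend on the
discussion that precedes it.

\subsection{Discussion and Consequences}

\subsubsection{Comparison with the Original Statement}\label{sec:constants}
The hypotheses of \cite{BFQ} imply ours. There, the first inequality in
\eqref{eq:init} is strict, the second is an equality, and $\loss$ is convex in
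(ii) and (iii). The conclusions of \cite{BFQ} all appear above, unchanged except
in two places.

First, the stopping time is printed there as
$c^{-2}\Psi(\psi^{-1}(\norm\eps))-\Psi(\ell_0)$. This is exactly the threshold
in \eqref{eq:stop} for the primitive with $\Psi(\ell_0)=0$. The form
\eqref{eq:stop} is valid for every primitive.

Second, the first term of \eqref{eq:signal} is printed there as $e(t)/(c\mu)$.
When $c\le1$, our bound implies the printed one. When $c>1$, the printed one is
false in general. The argument of \cite{BFQ} itself leads to $e(t)/\mu$, which is
also the form used for gradient descent in \cite{BFQgd}.

\begin{example}[Both corrections are needed]
Fix a network and $\theta_0$. For $a>0$ and $h\in\R^n\setminus\{0\}$, take
\[
F=a\,\mathrm{Id},\quad y=a(x(0)+h),\quad \loss(v)=\tfrac12\norm{v-y}^2,\quad
\psi(s)=\sqrt{2s},\quad\Theta=\R^p .
\]
Then $\sigma_F=\mu=a$, $e(0)=a\norm h$ and $R'=2\norm h/\sigma_0$. The radius
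$R$ depends on neither $a$ nor $h$. So the hypotheses of \cite{BFQ} hold for
small $h$, while $c=a\sigma_0/2$ can be any positive number.

If $0<\norm\eps<a\norm h/3$, then
$\norm{y(0)-\bar y}\ge a\norm h-\norm\eps>2\norm\eps$. Adding a constant $K$ to
$\Psi$ shifts the printed stopping time by $(c^{-2}-1)K$. For $c\ne1$ this time
can thus be made negative, and the printed claim then fails at $t=0$.

If $\eps=0$, then $\bar x=x(0)+h$, and (i) gives
$\bar x=g(\theta_\infty)\in\Sigma'$. At $t=0$ both sides of \eqref{eq:signal}
equal $\norm h$, so our constant is sharp. The printed bound reads
$\norm h\le\norm h/c$, which fails for every $c>1$.
\end{example}

\subsubsection{Losses and Networks Covered}
Claims (ii) and (iii) now apply to nonconvex losses. An example is the Cauchy
loss $\loss(v)=\log(1+\norm{v-y}^2)$. It satisfies \ref{a:kl} with
$\psi(s)=\sqrt{\exp(s)-1}$, because $\psi(\loss(v))=\norm{v-y}$ has a gradient
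of norm one away from $y$.

The theorem shows that $\Psi$ is unbounded near $0$. So its hypotheses exclude
$\psi(s)=Cs^\alpha$ with $\alpha>1/2$ when $\ell_0>0$, and there is no case of
finite termination to consider.

The proof uses only two properties of the network: $\Jg$ is locally Lipschitz,
and $g(0)=0$. It therefore also covers the two-layer model
$k^{-1/2}V\phi(Wu)$ of \cite[Section~4]{BFQ}, with $\theta=(V,W)$ and with
$\sigma_0$ defined as in Section~\ref{sec:prelim}.

\subsection{Proofs}\label{sec:proofs}

\begin{lemma}\label{lem:flow}
Let $f:\R^q\to\R_+$ be $C^1$ with locally Lipschitz gradient, let $\kappa>0$,
and let $0<f(z_0)<r_0$. Suppose that $\psi'(f)\norm{\nabla f}\ge\kappa$ on the
open set
\[
U=\bigl\{z:\ \kappa\norm{z-z_0}<\psi(f(z_0)),\ \ 0<f(z)<r_0\bigr\}.
\]
Then the solution of $\dot z=-\nabla f(z)$, $z(0)=z_0$, exists and lies in $U$
for all $t\ge0$. It converges to a zero $z_\infty$ of $f$, and
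\begin{equation}\label{eq:lemma}
\kappa\norm{z(t)-z_\infty}\le\psi(f(z(t))),\qquad
\Psi(f(z(t)))\ge\kappa^2t+\Psi(f(z_0)).
\end{equation}
\end{lemma}

\begin{proof}
Let $z:[0,T[\,\to U$ be the maximal solution in $U$, and let $V=f\circ z$. Then
$\dot V=-\norm{\dot z}^2$ and $\psi'(V)\norm{\dot z}\ge\kappa$, so
\begin{equation}\label{eq:two}
-\frac{d}{dt}\psi(V)=\psi'(V)\norm{\dot z}^2\ge\kappa\norm{\dot z},\qquad
\frac{d}{dt}\Psi(V)=\psi'(V)^2\norm{\dot z}^2\ge\kappa^2 .
\end{equation}
By the first inequality, $z$ has length at most $\psi(V(0))/\kappa$. It thus has
an endpoint $z_\infty=\lim_{t\uparrow T}z(t)$, with $f(z_\infty)\le V(0)<r_0$
and
\[
\kappa\norm{z(t)-z_\infty}\le\psi(V(t))-\psi(f(z_\infty)).
\]
If $f(z_\infty)>0$, this bound at $t=0$ shows that $z_\infty\in U$. If
$f(z_\infty)=0$, then $z_\infty$ minimizes $f$ and $\nabla f(z_\infty)=0$.
Either way $T=+\infty$ by \eqref{eq:CL}. The last display gives the first
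estimate in \eqref{eq:lemma}, and integrating the second inequality in
\eqref{eq:two} gives the other. In particular $\Psi(V(t))\to+\infty$, which
forces $f(z_\infty)=\lim V(t)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Let $\norm{\theta-\theta_0}<R'$, $x=g(\theta)$ and $v=F(x)$. By
\eqref{eq:init} we have $\norm{\Jg(\theta)-\Jg(\theta_0)}\le\sigma_0/2$, so
$\norm{\Jg(\theta)^\top w}\ge\frac{\sigma_0}{2}\norm w$ for every $w$. With
\ref{a:range}, this gives
\[
\norm{\nabla E(\theta)}=\norm{\Jg(\theta)^\top\JF(x)^\top\nabla\loss(v)}
\ge c\,\norm{\nabla\loss(v)} .
\]
By \ref{a:kl}, Lemma~\ref{lem:flow} applies with
$(f,\kappa,z_0)=(E,c,\theta_0)$. Hence $\theta(\cdot)$ is global, stays in
$\Ball(\theta_0,R')$ with $0<E(\theta(t))<r_0$, and converges to a zero
$\theta_\infty$ of $E$. Moreover,
$\Psi(\ell_0)\le\gamma(t)\le\Psi(E(\theta(t)))$. As $\Psi$ is continuous and
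strictly decreasing, $\Psi^{-1}(\gamma(t))$ exists, is at least
$E(\theta(t))=\loss(y(t))$, and tends to $0$ because $\gamma(t)\to+\infty$.
Thus $\psi(\loss(y(t)))\le e(t)\to0$, and the first estimate in
\eqref{eq:lemma} completes \eqref{eq:rates}.

\medskip
(ii) Fix $t$. By \ref{a:smooth} to \ref{a:min}, Lemma~\ref{lem:flow} also
applies with $(f,\kappa,z_0)=(\loss,1,y(t))$. The only zero of $\loss$ is $y$,
so the first estimate in \eqref{eq:lemma}, at time $0$, gives
\[
\norm{y(t)-y}\le\psi(\loss(y(t)))\le e(t).
\]
Hence $\norm{y(t)-\bar y}\le e(t)+\norm\eps$. The condition on $t$ in
\eqref{eq:stop} says that $\gamma(t)\ge\Psi(\psi^{-1}(\norm\eps))$, that is,
$e(t)\le\norm\eps$.

\medskip
(iii) Let $D=\norm{\bar x-\xp}=\dist(\bar x,\Sigma')$. Since
$0=g(0)\in\Sigma'$, we have $D\le\norm{\bar x}$. The segment from $\bar x$ to
$\xp$ therefore lies in $\Ball(0,2\norm{\bar x})$, and
$\norm{\bar y-F(\xp)}\le L_FD$. Since $\theta(t)\in\Ball(\theta_0,R')$, we have
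$x(t)\in\Sigma'$, and so
\[
\mu\norm{x(t)-\xp}\le\norm{y(t)-F(\xp)}\le e(t)+\norm\eps+L_FD .
\]
Combining this with $\norm{x(t)-\bar x}\le\norm{x(t)-\xp}+D$ proves
\eqref{eq:signal}.
\end{proof}

\section{Conclusion and Future Work}\label{sec:conclusion}
The convergence and recovery guarantees of \cite{BFQ} follow from one elementary
lemma, used once in the parameter space and once in the observation space.
Convexity plays no role. The second use concerns the loss alone, so it is
available for any training algorithm. The first relies on the smoothness of the
network, and we do not know an equally short argument for ReLU activations.

\begin{thebibliography}{99}

\bibitem{BFQ} N.~Buskulic, J.~Fadili, Y.~Qu\'eau.
Convergence and recovery guarantees of unsupervised neural networks for inverse
problems. arXiv:2309.12128 (2023). Our comparisons refer to the arXiv text.

\bibitem{UVL} D.~Ulyanov, A.~Vedaldi, V.~Lempitsky.
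Deep image prior. \emph{Int. J. Comput. Vis.} 128 (2020), 1867--1888.

\bibitem{BFQgd} N.~Buskulic, J.~Fadili, Y.~Qu\'eau.
Recovery guarantees of unsupervised neural networks for inverse problems trained
with gradient descent. arXiv:2403.05395 (2024).

\bibitem{BFQin} N.~Buskulic, J.~Fadili, Y.~Qu\'eau.
Implicit regularization of the deep inverse prior trained with inertia.
arXiv:2506.02986 (2025).

\bibitem{Loj} S.~{\L}ojasiewicz.
Sur les trajectoires du gradient d'une fonction analytique.
\emph{Seminari di Geometria 1982--1983}, Universit\`a di Bologna (1984),
115--117.

\bibitem{Kur} K.~Kurdyka.
On gradients of functions definable in o-minimal structures.
\emph{Ann. Inst. Fourier} 48 (1998), 769--783.

\bibitem{AMA} P.-A.~Absil, R.~Mahony, B.~Andrews.
Convergence of the iterates of descent methods for analytic cost functions.
\emph{SIAM J. Optim.} 16 (2005), 531--547.

\bibitem{Pol} B.~T.~Polyak.
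Gradient methods for the minimisation of functionals.
\emph{USSR Comput. Math. Math. Phys.} 3 (1963), 864--878.

\bibitem{OS} S.~Oymak, M.~Soltanolkotabi.
Overparameterized nonlinear learning: gradient descent takes the shortest path?
\emph{Proc. ICML} (2019).

\bibitem{Cha} S.~Chatterjee.
Convergence of gradient descent for deep neural networks.
arXiv:2203.16462 (2022).

\bibitem{DMP} L.~Dello Schiavo, J.~Maas, F.~Pedrotti.
Local conditions for global convergence of gradient flows and proximal point
sequences in metric spaces. arXiv:2304.05239 (2023).

\bibitem{BNPS} J.~Bolte, T.~P.~Nguyen, J.~Peypouquet, B.~W.~Suter.
From error bounds to the complexity of first-order descent methods for convex
functions. \emph{Math. Program.} 165 (2017), 471--507.

\bibitem{BDLM} J.~Bolte, A.~Daniilidis, O.~Ley, L.~Mazet.
Characterizations of {\L}ojasiewicz inequalities: subgradient flows, talweg,
convexity. \emph{Trans. Amer. Math. Soc.} 362 (2010), 3319--3363.

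\bibitem{RB} Q.~Rebjock, N.~Boumal.
Fast convergence to non-isolated minima: four equivalent conditions for
$\mathrm{C}^2$ functions. arXiv:2303.00096 (2023).

\bibitem{Har} P.~Hartman.
\emph{Ordinary Differential Equations}, 2nd ed. SIAM (2002).

\end{thebibliography}
\end{document}
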